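# A CONVERSE OF THE DOMINANCE THEOREM FOR ASYMMETRIC DISTANCE FERMAT–WEBER PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A destination solves a Fermat–Weber problem once it outweighs all the others by a factor equal to the skewness of the distance. We prove a converse in which neither a distance nor an objective function is given. Consider a rule assigning one site to each finite non-collinear weighted set of destinations in $\mathbb R^n$, $n\ge2$. Assume that it is translation invariant, continuous, consistent under the merging of demands, and free of participation cycles for groups of customers. Such a rule has the majority property iff it is the Fermat–Weber rule of a strictly convex norm. In the plane, it is scale invariant and has the dominance property for some threshold iff it is the Fermat–Weber rule of a strictly convex, possibly asymmetric, gauge. The same holds for $n\ge3$ when a uniform form of continuity is added. The gauge is unique up to a factor, and its skewness is the least threshold.

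**Keywords:** Continuous location problems, asymmetric distance, majority theorem, axiomatic characterisation, convex analysis.

## 1. Introduction

The Fermat–Weber model rests on two decisions of the modeller. Distance is measured by a norm, or by a gauge if travel is asymmetric, and the facility is placed where a weighted sum of distances is least. The geometry of the solutions is well understood; see Durier and Michelot [6] and Jahn et al. [11]. One of their best known properties is Witzgall's majority theorem [21]: under a symmetric distance, a destination carrying half of the weight is optimal. Plastria [16] extended it to smooth skewed norms, where the destination must outweigh the others by a factor which he called the skewness. He later treated more general asymmetric distances [17], and Comăneci and Plastria [4] showed that the skewness also determines the breakdown point for every gauge.

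These results deduce dominance from the model. But dominance can be stated without mentioning any distance, so one may ask how much of the model can be deduced from dominance.

Axiomatic descriptions of location rules exist on trees (Holzman [9], Foster and Vohra [7]), on median graphs (McMorris et al. [12]) and in judgement aggregation (Nehring and Pivato [14]). Brady and Chambers [1] characterise the Euclidean Fermat–Weber point of three agents. In all these works the geometry is given beforehand. In statistics, continuous real-valued functionals with convex level sets are known, under mild conditions, to minimise an expected loss (Osband [15], Weber [20], Steinwart et al. [19]). For vector-valued functionals convexity of the level sets is not enough (Frongillo and Kash [8]). We know of no published characterisation of the Fermat–Weber rule in two or more dimensions in which the distance is part of the conclusion.

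Here we give one. We consider rules that are translation invariant, continuous, consistent in the sense of Young [22], and satisfy a purely ordinal participation condition for groups of customers. Among them, the majority property singles out the Fermat–Weber rules of strictly convex norms (theorem 12). Scale invariance and dominance with an arbitrary threshold single out the Fermat–Weber rules of strictly convex gauges (theorem 11). For $n\ge3$ the latter statement uses one more axiom, a uniform form of continuity. The triangle inequality and the minisum objective are thus obtained as conclusions, with no assumption of differentiability or rotation invariance. Since our rules are single-valued and continuous, polyhedral gauges are not covered.

Sections 2 and 3 give the tools and the axioms. Section 4 shows that the rule is an equilibrium of forces, and section 5 derives the shape of these forces from dominance. Section 6 uses participation to make them monotone, by a projective argument when $n\ge3$ and a different one in the plane. Section 7 contains the main theorems, a characterisation of smooth strictly convex skewed norms, and examples showing that dominance and participation are both needed.

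## 2. Convex analytical preliminaries

Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean norm. Our reference for convex analysis is Rockafellar [18].

A *gauge* $\gamma$ is the support function of a compact convex set $K$ with $0\in\operatorname{int}K$. Write $K^\alpha$ for the face of $K$ on which $\langle\alpha,\cdot\rangle$ is maximal. Then $\partial\gamma(0)=K$, and $\partial\gamma(z)=K^z$ for $z\ne0$. Each $\partial\gamma(z)$ is the convex hull of the limits of gradients at points tending to $z$ [18, theorem 25.6]. The *skewness* of $\gamma$ is
$$\sigma(\gamma)=\max_{z\neq0}\gamma(-z)/\gamma(z).$$
It equals 1 exactly for norms. We call $\gamma$ *strictly convex* if its unit sphere contains no segment. Equivalently, $\gamma$ is affine on a segment only if the segment lies on a ray from the origin.

A *Kakutani map* is a locally bounded set-valued map with closed graph and nonempty convex values. We need the set-valued Borsuk–Ulam theorem.

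**LEMMA 1**

If $G$ is a Kakutani map from the sphere $S^k$ to an affine space of dimension at most $k$, then $G(u)\cap G(-u)\ne\emptyset$ for some $u$.

*Proof*

By Cellina's theorem [2] there are continuous maps whose graphs lie in arbitrarily small neighbourhoods of the graph of $G$. Apply the Borsuk–Ulam theorem to them and pass to the limit. □

A property holds for *generic* points if it holds on a countable intersection of dense open sets. By Baire's theorem such points are dense, and countably many generic conditions may be imposed at once. A convex cone is *pointed* if it contains no line.

## 3. Location rules

A *demand* is a finite sum $\mu=\sum_{a\in A}w_a\delta_a$ of point masses with $w_a>0$. The points of $A$ are its destinations, and $|\mu|$ is its total weight. It is *spread* if $A$ is not contained in a line. A *location rule* $f$ assigns a site $f(\mu)\in\mathbb R^n$ to every spread demand. Collinear demands are left out because even the Euclidean problem has ties for them.

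We consider the following axioms.

**(A1) Translation invariance.** Translating all destinations by $y$ translates the site by $y$.

**(A2) Continuity.** For each $m$, the site $f(\sum_{i=1}^m w_i\delta_{a_i})$ is continuous in the weights $w_i\ge0$ and the points $a_i$, as long as the demand is spread. The $a_i$ need not be distinct.

**(A3) Consistency.** If $f(\mu)=f(\nu)=x$, then $f(\mu+\nu)=x$.

**(A4) Participation.** For any demand $\nu$, write $x\to_\nu y$ if $x\ne y$ and some spread $\mu$ has $f(\mu)=x$ and $f(\mu+\nu)=y$. Then $\to_\nu$ has no cycles.

**(A5) Dominance with threshold $s\ge1$.** If $w_b>s\sum_{a\ne b}w_a$, then $f(\mu)=b$. The case $s=1$ is the *majority property*.

**(A6) Scale invariance.** Multiplying all destinations by $\lambda>0$ multiplies the site by $\lambda$.

**(A7) Inertia.** For every spread $\nu$ and all $x\ne y$ there is $c>0$ such that, for any demands $\rho,\rho'$, the equalities $f(\nu+\rho)=x$ and $f(\nu+\rho+\rho')=y$ imply $|\rho'|\ge c$.

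Axiom (A4) holds whenever each group of customers has some ranking of the sites, of any form, in which every change caused by its joining is an improvement. It combines the participation axiom of voting theory (Moulin [13]) with Houthakker's acyclicity of revealed preference [10]. Axiom (A7) asks that very light newcomers cannot cause a given displacement, wherever the customers in $\rho$ may be.

By (A3), $f(t\mu)=f(\mu)$ for rational $t>0$, and by (A2) for all $t>0$. So these two axioms make the set of demands with a given site a convex cone.

For a gauge $\gamma$ put
$$FW_\mu(x)=\sum_{a\in A}w_a\gamma(x-a).$$
The next lemma is the easy direction of our theorems. Its statements on uniqueness and dominance are known.

**LEMMA 2**

If $\gamma$ is strictly convex and $\mu$ is spread, then $FW_\mu$ has a unique minimiser. The resulting *Fermat–Weber rule* satisfies (A1)–(A7) with $s=\sigma(\gamma)$.

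*Proof*

Every line misses some destination, so $FW_\mu$ is strictly convex. It is also coercive, locally uniformly in the data. This gives uniqueness and (A2). Axioms (A1), (A3) and (A6) are immediate.

If $x\to_\nu y$ through $\mu$, then $FW_\mu(x)<FW_\mu(y)$ and $FW_{\mu+\nu}(y)<FW_{\mu+\nu}(x)$. Hence $FW_\nu(y)<FW_\nu(x)$, which gives (A4). The triangle inequality gives
$$FW_\mu(b)-FW_\mu(x)\le\Big(\sigma(\gamma)\sum_{a\ne b}w_a-w_b\Big)\gamma(x-b),$$
and so (A5).

For (A7), let $c_0$ be the minimum of $\langle q-p,y-x\rangle$ over $p\in\partial FW_\nu(x)$ and $q\in\partial FW_\nu(y)$. It is positive by strict convexity. Subtracting the optimality conditions at $x$ and $y$, and using the monotonicity of $\partial FW_\rho$, we obtain $c_0\le|\rho'|\,\gamma(x-y)$. □

## 4. Consistent rules and equilibria of forces

Let $\psi$ be a Kakutani map from $\mathbb R^n$ to $\mathbb R^n$. Call $z$ *regular* if $\psi(z)$ is a single point. Put
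$$\Psi_\mu(x)=\sum_{a\in A} w_a\psi(x-a),$$
and say that $\mu$ is *balanced* at $x$ if $0\in\Psi_\mu(x)$. We call $\psi$ a *force field* of $f$ if:

- (F1) each $\psi(z)$ is the convex hull of the limits of values at regular points tending to $z$;
- (F2) the values at regular points positively span $\mathbb R^n$;
- (F3) a spread demand $\mu$ is balanced at $x$ iff $f(\mu)=x$.

For instance, $\partial\gamma$ is a force field of the rule in lemma 2.

A force field is continuous at its regular points, and generic points are regular. Hence any dense set of regular points suffices in (F1) and (F2). Such a set contains a finite non-collinear set $-B$ whose values positively span $\mathbb R^n$. We call $B$ a *frame*.

Every vector $p$ equals $\Psi_\beta(0)$ for some weights $\beta$ on a frame. Indeed, let $\tau$ be a linear right inverse of $\beta\mapsto\Psi_\beta(0)$, let $\beta_0$ be a strictly positive element of its kernel, and take
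$$\beta=\tau p+(C|p|+\eta)\beta_0 \tag{1}$$
with $C$ large. For $\eta>0$ these weights are positive and continuous in $p$. For $\eta=0$ they are nonnegative and tend to 0 with $p$.

In statistical language $\psi$ is a set-valued identification function. The uniqueness statement below is a form of Osband's principle; compare [5, 15].

**THEOREM 3**

Every rule satisfying (A1)–(A3) has a force field $\psi$. Its force fields are exactly the maps $M\psi$ with $M$ an invertible matrix.

*Proof*

For a finite non-collinear set $B$, identify the demands with destination set $B$ with the open orthant $U_B\subset\mathbb R^B$. Let $C_B(x)$ be the convex cone of those with site $x$, and let $L_B(x)$ be its linear span.

(a) *For generic $x$, either $C_B(x)$ is empty or $L_B(x)$ has codimension at least $n$.* If $C_B(x)$ is nonempty of codimension $k<n$, then by transversality it meets a $k$-simplex $\Delta\subset U_B$ with rational vertices. There are countably many such simplices, and each $f(\Delta)$ is compact. If $f(\Delta)$ contained a sphere, lemma 1 applied to $y\mapsto\Delta\cap f^{-1}(y)$ would give a demand with two sites. So each $f(\Delta)$ is nowhere dense, proving (a).

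Choose $x_0$ satisfying (a) for all $B\subset\mathbb Q^n$, and put $\Lambda=\mathbb Q^n-x_0$. By (A1), the alternative in (a) holds at $x=0$ for all $B\subset\Lambda$. We write $C_B=C_B(0)$ and $L_B=L_B(0)$.

(b) *Interpolation.* Let $f(\mu)=0$ and $|y|\le1$. Translate $\mu$ by $y$. Then distribute each weight, by multilinear interpolation, over the vertices of its cell in the grid $j^{-1}\mathbb Z^n-x_0$. This gives a demand $\mu_j(y)$ on $\Lambda$ that is continuous in $y$.

The number of its destinations is bounded independently of $j$. If $y_j\to y$, then along subsequences $\mu_j(y_j)$ converges, in the sense of (A2), to the translate of $\mu$ by $y$. Hence for large $j$ all $\mu_j(y)$ are spread, and
$$\varepsilon_j:=\max_{|y|\le1}|f(\mu_j(y))-y|\longrightarrow0. \tag{2}$$

(c) *The level sets are linear.* Fix one such $\mu$, and one $j$ with $\varepsilon_j<1$. Let $B_0$ be the finite set of grid points used, and let $B$ be finite with $B_0\subset B\subset\Lambda$. Adding a small weight at every point of $B$ gives a continuous map $g$ from the unit ball to $U_B$ with $|f(g(y))-y|<1$.

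On $S^{n-1}$ the map $f\circ g$ is homotopic to the inclusion in $\mathbb R^n\setminus\{0\}$. So $g|_{S^{n-1}}$ is not null-homotopic in the open set $U_B\setminus C_B$. In particular $C_B\ne\emptyset$, and $L_B$ has codimension $k\ge n$.

Approximate $g|_{S^{n-1}}$ by a piecewise linear map in general position. It avoids $L_B$. If $k>n$, so does the cone over it from a general point of $U_B$. If there is a point in $(L_B\cap U_B)\setminus C_B$, the cone from that point avoids $C_B$. Either cone would give a null-homotopy. Thus
$$\operatorname{codim}L_B=n,\qquad C_B=L_B\cap U_B.$$

(d) *Forces on $\Lambda$.* Let $\mu$ be a spread demand with destinations in such a set $B$, and let $\beta\in C_B$. By (A3) and (A2), $f(\mu)=0$ iff $f(\mu+\eta\beta)=0$ for all $\eta>0$, that is, iff $\mu\in L_B$.

It follows that $L_B\cap\mathbb R^{B'}=L_{B'}$ for $B_0\subset B'\subset B$, since both subspaces meet $U_{B'}$ in the same nonempty set. The quotients $\mathbb R^B/L_B$ are therefore all identified with one space $\mathbb R^n$. Let $e(a)$ be the class of $\delta_a$. For every spread demand on $\Lambda$,
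$$f(\mu)=0\iff\sum_a w_ae(a)=0. \tag{3}$$
Since $C_{B_0}\ne\emptyset$, the vectors $e(a)$, $a\in B_0$, positively span $\mathbb R^n$. So the construction (1) applies to them.

(e) *Extension.* The map $e$ is bounded on bounded sets. Otherwise let $a_j\to a$, $|e(a_j)|\to\infty$ and $e(a_j)/|e(a_j)|\to p\ne0$. By (1) and (3) there are $\beta_j\to\beta$ in $U_{B_0}$ with $f(\beta_j+\delta_{a_j}/|e(a_j)|)=0$. Then $f(\beta)=0$ by (A2), although the total force of $\beta$ is $-p$. This contradicts (3).

Let $\psi(z)$ be the convex hull of the limits of $e(a_j)$ with $a_j\in\Lambda$ and $a_j\to-z$. This is a Kakutani map. By (A1) it suffices to check (F3) at $x=0$.

Suppose $f(\mu)=0$. By (2) and Brouwer's theorem there are $y_j\to0$ with $f(\mu_j(y_j))=0$. Passing to the limit in (3) gives $0\in\Psi_\mu(0)$.

Conversely, suppose $0\in\Psi_\mu(0)$. By Carathéodory's theorem we can split each destination into at most $n+1$ points of $\Lambda$ converging to it, so that the total force tends to 0. Cancel this force by weights on $B_0$ tending to 0. Then (3) and (A2) give $f(\mu)=0$.

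Finally let $a\in\Lambda$ and $q\in\psi(-a)$. Take $\beta\in U_{B_0}$ with total force $-q$. Then $f(\beta+\delta_a)=0$ by (F3), so $q=e(a)$ by (3). Thus all points of $-\Lambda$ are regular, and (F1) and (F2) follow.

(f) *Uniqueness.* Clearly each $M\psi$ is a force field. Let $\psi'$ be any force field and $B$ a common frame. The total force maps $E,E':\mathbb R^B\to\mathbb R^n$ are onto, and their kernels meet $U_B$ in the same nonempty set. Hence $E'=ME$ with $M$ invertible. For all $z$ and all $\beta\in U_B$,
$$-E\beta\in\psi(z)\iff f(\beta+\delta_{-z})=0\iff -ME\beta\in\psi'(z).$$
As $E(U_B)=\mathbb R^n$, this gives $\psi'=M\psi$. □

From now on we write $K=\psi(0)$. By (F3), a destination $b$ is selected iff $\sum_{a\ne b}w_a\psi(b-a)$ meets $-w_bK$. So the destination optimality test of [16, theorem 7] has the same form for every rule satisfying (A1)–(A3).

## 5. Dominance and the shape of the forces

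In this section $f$ satisfies (A1)–(A3) and (A5).

Let $z\ne0$ be regular, $s'>s$ and $c\notin\mathbb Rz$. For small $\eta>0$ the demand $s'\delta_0+\delta_{-z}+\eta\delta_c$ has site 0. Letting $\eta\to0$ and $s'\to s$, and using (F1), we get
$$-\psi(z)\subset sK\quad\text{for all }z. \tag{4}$$
Hence $\psi$ is bounded, and $0\in\operatorname{int}K$ by (F2).

**LEMMA 4**

If $s=1$, then $\psi(tz)=\operatorname{sign}(t)\,\psi(z)$ for all $z$ and all $t\ne0$. In particular (A6) holds.

*Proof*

By (4), a pair $\delta_a+\delta_b$ is balanced at both $a$ and $b$. It is balanced at no point $x$ off the line $ab$. Otherwise the spread demand $(\delta_a+\delta_b)+(\delta_a+\delta_x)$ would be balanced at both $a$ and $x$. In particular, the points $z$ with $0\in\psi(z)$ lie on one line through the origin.

Take a generic $v$, so that all nonzero rational multiples of $v$ are regular and $p=\psi(-v)\ne0$. We claim that $\psi(tv)=-\psi(-t'v)$ for all rational $t,t'>0$.

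Suppose not. Then for all $\ell$ in an open interval $I\subset(t,\infty)$ around $t+t'$, the pair $\delta_0+\delta_{\ell v}$ is not balanced at $tv$. Fix $\ell\in I$, $\tau>0$ and $c\notin\mathbb Rv$. As $r$ runs from $\frac12-\eta$ to $\frac12+\eta$, the site of
$$(1-r)\delta_0+r\delta_{\ell v}+\eta\delta_c$$
moves continuously from $0$ to $\ell v$. So it crosses the sphere with diameter $[-\tau v,tv]$. Letting $\eta\to0$, we find a point of this sphere at which the pair is balanced. That point lies on $\mathbb Rv$ and is not $tv$, so it is $-\tau v$. Thus
$$-\psi(-\tau v)\ \text{ meets }\ \psi(-(\tau+\ell)v)\qquad\text{for all }\tau>0,\ \ell\in I.$$
Using this at rational $\tau$, we obtain by induction $(-1)^kp\in\psi(-\tau v)$ for all $\tau\in1+kI$. For large $k$ two consecutive intervals share a rational point. This gives $p=-p$, a contradiction.

So the lemma holds for generic $z$ and rational $t$. For a fixed real $t$ it follows for generic $z$ by continuity at $tz$, and then for all $z$ by (F1). □

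For the rest of this section we also assume (A6). For $v\ne0$ define the closed convex cone
$$H(v)=\{\alpha\mid \langle\alpha,\psi(z+v)-\psi(z)\rangle\ge0\ \text{ whenever } z \text{ and } z+v\text{ are regular}\}.$$
Let $\Gamma_v\subset\mathbb R^{2n}$ be the convex cone generated by the corresponding pairs $(\psi(z),\psi(z+v))$. For $\psi=\partial\gamma$ one has $v\in H(v)$. Our goal is a force field with this property.

**LEMMA 5**

(i) The dual cone of $\Gamma_v$ is $\{(-\alpha,\alpha)\mid\alpha\in H(v)\}$.

(ii) For each $v\ne0$ there is $\alpha\ne0$ such that
$$\langle\alpha,q-p\rangle\ge0\quad\text{for all } z\in\mathbb R^n,\ p\in\psi(z),\ q\in\psi(z+v). \tag{5}$$

(iii) $\psi(\lambda z)=\psi(z)$ for $\lambda>0$, and $K$ is the closed convex hull of the regular values. If $\alpha\ne0$ satisfies (5), then $\psi(v)\subset K^\alpha$ and $\psi(-v)\subset K^{-\alpha}$.

(iv) Every boundary point of $K$ lies in $\psi(v)$ for some $v\ne0$.

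*Proof*

By (A6), $z\mapsto\psi(\lambda z)$ is a force field. Theorem 3 gives $\psi(\lambda z)=M_\lambda\psi(z)$, with $M_{\lambda\lambda'}=M_\lambda M_{\lambda'}$. This group of matrices is bounded because $\psi$ is. Hence $M_{\lambda_j}\to\mathrm{Id}$ along some sequence $\lambda_j\to\infty$ of powers of 2.

(i) Suppose $\langle\alpha,\psi(z+v)\rangle\ge\langle\alpha',\psi(z)\rangle$ on all regular pairs. Put $z=\lambda_ju$ with $u$ generic. Both $\psi(z)$ and $\psi(z+v)=M_{\lambda_j}\psi(u+v/\lambda_j)$ tend to $\psi(u)$. So $\langle\alpha-\alpha',\psi(u)\rangle\ge0$ for generic $u$, and $\alpha=\alpha'$ by (F2).

(ii) The convex cone generated by all pairs $(p,q)$ occurring in (5) is not $\mathbb R^{2n}$. Otherwise any spread demand could be completed to one balanced at both $0$ and $v$. So this cone has a nonzero dual vector, which by (i) has the form $(-\alpha,\alpha)$.

(iii) Apply (5) successively along the integer multiples of $v$. For all integers $m\ge1$, all $q\in\psi(mv)$ and all $q'\in\psi(-mv)$,
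$$\langle\alpha,q\rangle\ge\max_K\langle\alpha,\cdot\rangle>0>\min_K\langle\alpha,\cdot\rangle\ge\langle\alpha,q'\rangle. \tag{6}$$
Fix an integer $k\ge2$. The averages of the powers of $M_k$ converge to a projection $\Pi$ onto the fixed space of $M_k$. By (6) with $m=k^i$, the sets $\Pi\psi(v)$ and $\Pi\psi(-v)$ are disjoint for every $v\ne0$. Lemma 1 shows that $\Pi$ has rank $n$, so $M_k=\mathrm{Id}$.

Thus $M_\lambda=\mathrm{Id}$ for rational $\lambda$, and for all $\lambda$ by continuity at regular points. Letting $\lambda\to0$ gives $\psi(z)\subset K$. The other statements follow from (F1) and (6).

(iv) Let $p\in\partial K$. By (1), choose positive weights $\beta_t$ on a frame, continuous in $t$, with $\Psi_{\beta_t}(0)=-tp$. The site $x_t=f(\delta_0+\beta_t)$ is $0$ for $t=1$ and nonzero for $t>1$. As $t\downarrow1$ we have $x_t\to0$, so $\psi(x_t)$ contains points tending to $p$. Take for $v$ a limit point of $x_t/|x_t|$. □

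By lemma 5, $H(v)\ne\{0\}$ and $H(tv)=\operatorname{sign}(t)H(v)$. The inequality defining $H(v)$ need only be tested at generic $z$, so $H$ has closed graph over $\mathbb R^n\setminus\{0\}$.

For $\alpha\in H(v)$, generic $z$ and integers $m\ge1$ we have $\langle\alpha,\psi(z)\rangle\le\langle\alpha,\psi(v+z/m)\rangle$. Let $m\to\infty$ and take the supremum over $z$. This gives
$$\psi(v)\cap K^\alpha\ne\emptyset\quad\text{for all nonzero }\alpha\in H(v). \tag{7}$$

**LEMMA 6**

Assume (A7) or $s=1$. For each proper face of $K$, the points $z\ne0$ such that $\psi(z)$ meets this face lie on a single ray. Consequently $H(v)\cap H(v')=\{0\}$ unless $v'$ is a positive multiple of $v$.

*Proof*

We first show that
$$\Psi_\nu(x)\cap\Psi_\nu(y)=\emptyset\quad\text{if $\nu$ is spread and }x\ne y. \tag{8}$$
Suppose that $p$ lies in both sets.

If $s=1$, let $\nu'$ be the reflection of $\nu$ in the midpoint of $x$ and $y$. By lemma 4, $\nu+\nu'$ is balanced at both points, contradicting (F3).

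If (A7) holds, take $\beta$ on a frame with $\Psi_\beta(0)=-p$, and multiply its destinations by $\lambda\to\infty$. The force of this remote demand at any fixed $z$ is $\Psi_\beta(z/\lambda)$, which tends to $-p$. By (1), adding weights tending to 0 turns it into a demand $\rho$ with $f(\nu+\rho)=x$. Adding further weights $\rho'$ tending to 0 gives $f(\nu+\rho+\rho')=y$. This contradicts (A7), so (8) holds.

It suffices to treat a maximal proper face $G$. Take $q$ in its relative interior, $v\ne0$ with $q\in\psi(v)$, and $\alpha\ne0$ satisfying (5). Then $q\in K^\alpha$, so $K^\alpha=G$ by maximality. The set $\psi(-v)\subset K^{-\alpha}$ misses $G$.

Suppose that $p\in\psi(z)\cap G$ with $z\notin\mathbb Rv$, and take $p'\in\psi(z+v)$. By (5), $p'\in G$. So $q+\varepsilon(p'-p)\in G\subset\psi(0)$ for small $\varepsilon>0$. For the spread demand $\nu=\varepsilon\delta_{-z}+\delta_0+\delta_{-v}$, the vector $2q+\varepsilon p'$ now lies in both $\Psi_\nu(0)$ and $\Psi_\nu(v)$. This contradicts (8).

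The last assertion follows from (7). □

Call $v$ *tight* if $H(v)$ is a ray. By a *sector* we mean a two-dimensional convex cone with its boundary rays removed.

**LEMMA 7**

Assume (A7), or $s=1$, or $n=2$. Then:

(i) no vector belongs to $\psi(z)$ for all $z$ in a sector;

(ii) every $H(v)$ is pointed;

(iii) generic vectors are tight.

*Proof*

As $H$ has closed graph, the tight vectors form a countable intersection of open sets. For (iii) it therefore suffices to prove that they are dense.

*Case (A7) or $s=1$.* Parts (i) and (ii) follow from lemma 6, since $H(-v)=-H(v)$.

Suppose an open set contains no tight vector. For each $v$ in it, $H(v)$ contains two independent vectors, so $H(v)\cap p^\perp\ne\{0\}$ for some rational $p\ne0$. By Baire's theorem and the closed graph, one $p$ serves on a neighbourhood of some $v_0$.

By (ii), there is a vector $e$ with $\langle\alpha,e\rangle>0$ for all nonzero $\alpha\in H(v)$ and all $v$ near $v_0$. So near $v_0$,
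$$v\mapsto\{\alpha\in H(v)\mid\langle\alpha,p\rangle=0,\ \langle\alpha,e\rangle=1\}$$
is a Kakutani map into an affine space of dimension $n-2$. Apply lemma 1 on a small $(n-2)$-sphere centred at $v_0$ in $v_0+v_0^\perp$. We get two different rays with a common nonzero $\alpha$, contradicting lemma 6.

*Case $n=2$.* (i) Suppose $p\in\psi(z)$ throughout a sector. By lemma 5, $p\ne0$, and $-cp\in\psi(u)$ for some $c>0$ and $u\ne0$. Choose $z_1,z_2$ in the sector with $z_1,z_2,u$ not collinear. For small $\varepsilon>0$ the spread demand $\frac c2\delta_{-z_1}+\frac c2\delta_{-z_2}+\delta_{-u}$ is balanced at both $0$ and $\varepsilon u$, which is impossible.

(ii) Suppose $\pm\alpha\in H(v)$ with $\alpha\ne0$. By homogeneity and (F1), $\langle\alpha,\psi\rangle$ has constant values $c_+$ and $c_-$ on the two open half-planes bounded by $\mathbb Rv$. Take $b$ in the first half-plane and $\eta>0$ small.

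As $r$ runs from $\eta$ to $1-\eta$, the site of $(1-r)\delta_0+r\delta_b+\eta\delta_v$ moves from $0$ to $b$. For an open set of values of $r$ it lies strictly between the lines $\mathbb Rv$ and $b+\mathbb Rv$. For these values, $(1-r+\eta)c_++rc_-=0$. Hence $c_+=c_-=0$, contradicting (F2).

(iii) By (7), a regular $v$ is tight unless $\psi(v)$ is one of the countably many corners of $K$. Suppose an open set contained no tight vector. By Baire's theorem, $\psi$ would be constant on the regular points of a smaller open set, hence on a sector. This contradicts (i). □

## 6. Participation and monotone forces

In this section $f$ satisfies (A1)–(A6) and one of the three hypotheses of lemma 7. For $p\in\mathbb R^n$ let
$$P(p)=\{v\ne0\mid\langle\alpha,p\rangle<0\ \text{ for all nonzero }\alpha\in H(v)\}.$$
The set of pairs $(v,p)$ with $v\in P(p)$ is open.

Call a map $\Phi:\mathbb R^n\to\mathbb R^n$ *attainable* if, for each finite set $Y$ and each $\varepsilon>0$, some demand $\nu$ satisfies $\operatorname{dist}(\Phi(y),\Psi_\nu(y))<\varepsilon$ for all $y\in Y$. The attainable maps form a convex cone, closed under pointwise limits and under the substitutions $z\mapsto\lambda z$, $\lambda>0$. The remote demands in the proof of lemma 6 show that all constant maps are attainable.

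**LEMMA 8**

If $\Phi$ is attainable, there is no closed polygon $y_0,y_1,\dots,y_m=y_0$ with $y_i-y_{i-1}\in P(\Phi(y_i))$ for all $i$.

*Proof*

Suppose there is one, and put $v_i=y_i-y_{i-1}$. By openness there are a demand $\nu$ and vectors $q_i\in\Psi_\nu(y_i)$ with $v_i\in P(q_i)$.

By lemma 5(i), $(0,-q_i)$ has positive scalar product with every nonzero vector of the dual cone of $\Gamma_{v_i}$. So it is an interior point of $\Gamma_{v_i}$. It is therefore a positive combination of generators, which may be taken to include three with non-collinear $z$.

This gives a spread demand $\mu_i$ with $\Psi_{\mu_i}(y_{i-1})=0$ and $\Psi_{\mu_i}(y_i)=-q_i$. Then $f(\mu_i)=y_{i-1}$ and $f(\mu_i+\nu)=y_i$. So $y_{i-1}\to_\nu y_i$ for every $i$, contradicting (A4). □

Replacing $\psi$ by $M\psi$ replaces $H(v)$ by $(M^{T})^{-1}H(v)$. We now use this freedom.

**LEMMA 9**

If $n\ge3$, then $f$ has a force field with $v\in H(v)$ for all $v\ne0$.

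*Proof*

Here lemma 6 applies. We first show:

(∗) *If nonzero $v_1,v_2,v_3$ are linearly dependent, then so are some nonzero $\alpha_i\in H(v_i)$, $i=1,2,3$.*

After omitting vectors with zero coefficient and rescaling the others, we may assume $\sum v_i=0$. By lemma 8 for constant maps, no $p$ has $v_i\in P(p)$ for all $i$. By separation, a convex combination of unit vectors from the cones $H(v_i)$ vanishes. Grouping its terms by $i$ proves (∗), because the cones are pointed.

For tight $v$ let $h(v)$ be the unit vector of $H(v)$. Fix $w\ne0$, and let $\alpha$ be a limit of $h(w_j)$ along tight vectors $w_j\to w$. For generic $v$, the vectors $v$ and $v+w$ are tight and independent. By lemma 6, $h(v)$ and $h(v+w)$ are independent too. Apply (∗) to $w_j$, $v$, $v+w_j$ and let $j\to\infty$. We obtain
$$\alpha\in\operatorname{span}\{h(v),h(v+w)\}.$$

Suppose there were two different such limits at $w$. By pointedness they span a plane $W$, and then $h(v)\in W$ for generic $v$. By the closed graph, every $H(u)$ contains a unit vector of $W$. Let $G(u)$ be the convex hull of these unit vectors. Then $G$ is a Kakutani map with $G(-u)=-G(u)$ and $0\notin G(u)$, so $G(u)\cap G(-u)=\emptyset$ for all $u$. Since $\dim W\le n-1$, this contradicts lemma 1.

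Thus $h$ extends to a continuous odd map of $S^{n-1}$ into itself with $h(v)\in H(v)$. It is injective by lemma 6, hence onto by invariance of domain. Using lemma 6 once more, every $v$ is tight.

By (∗), the homeomorphism of projective space induced by $h$ maps each line into a line. It maps it onto that line, because projective lines are circles. The fundamental theorem of projective geometry gives an invertible matrix $S$ with $h(v)=\pm Sv/|Sv|$. The sign is constant by continuity, and may be taken positive. Then $S^T\psi$ is the required force field. □

In the plane (∗) says nothing, and constant forces no longer suffice. We use linear ones.

**LEMMA 10**

If $n=2$, then $f$ has a force field with $v\in H(v)$ for all $v\ne0$.

*Proof*

(a) *Attainable linear maps.* By lemma 1 and pointedness, applied as in the preceding proof, the cones $H(v)$ do not all lie in one line. Take independent $\alpha_1\in H(v_1)$ and $\alpha_2\in H(v_2)$. Each $\langle\alpha_i,\psi\rangle$ is monotone on the regular points of every line parallel to $v_i$. A monotone function has countably many jumps. So by homogeneity and (F1), all points outside countably many rays are regular. In particular $\psi$ is continuous almost everywhere.

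Let $\varphi\ge0$ be smooth with compact support. Riemann sums show that the smooth map $\Phi=\psi*\varphi$ is attainable. So is its derivative at the origin,
$$z\mapsto J_\varphi z=\lim_{\lambda\downarrow0}\frac{\Phi(\lambda z)-\Phi(0)}{\lambda}.$$
The matrices $J_\varphi$ form a convex cone $\mathcal J$, and
$$\langle\alpha,Jv\rangle\ge0\quad\text{for }J\in\mathcal J,\ \alpha\in H(v). \tag{9}$$

(b) *The cone $\mathcal J$ has empty interior.* Suppose not. Replacing $\psi$ by $J^{-1}\psi$, for an invertible interior point $J$, we may assume that $\mathcal J$ contains all matrices within operator distance $2\varepsilon$ of the identity, for some $\varepsilon>0$. Then (9) gives
$$\langle\alpha,v\rangle\ge2\varepsilon|\alpha||v|\quad\text{for }\alpha\in H(v). \tag{10}$$
Write $u=(\cos\theta,\sin\theta)$ and $u'=(-\sin\theta,\cos\theta)$. The linear maps
$$\Phi_1(ru)=r(u-\varepsilon u'),\qquad \Phi_2(ru)=ru$$
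belong to $\mathcal J$. We show that one of them violates lemma 8.

On the rectangle $0\le\theta\le2\pi$, $|t|\le1/\varepsilon$, put $v=u'+tu$, and define the relatively open sets
$$O_1=\{(\theta,t)\mid v\in P(u-\varepsilon u')\},\qquad O_2=\{(\theta,t)\mid -v\in P(u)\}.$$
On the edge $t=-1/\varepsilon$ we have $u-\varepsilon u'=-\varepsilon v$, so this edge lies in $O_1$ by (10). On the edge $t=1/\varepsilon$, every nonzero $\alpha\in H(v)$ has $t\langle\alpha,u\rangle\ge(2\varepsilon|v|-1)|\alpha|>0$, so this edge lies in $O_2$. Let
$$t_1(\theta)=\sup\{t\mid(\theta,t)\in O_1\},\qquad t_2(\theta)=\inf\{t\mid(\theta,t)\in O_2\}.$$
These functions are lower and upper semicontinuous, respectively.

We have $t_1\ge t_2$ everywhere. Otherwise choose $t$ strictly between them with $v$ tight, and let $\alpha$ generate $H(v)$. Then $\varepsilon\langle\alpha,u'\rangle\le\langle\alpha,u\rangle\le0$. Hence $\varepsilon\langle\alpha,v\rangle\le(1+\varepsilon t)\langle\alpha,u\rangle\le0$, contradicting (10).

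The inequality is strict somewhere. Take a tight $v_0$, and choose $\theta$ so that $\alpha=u'+\frac\varepsilon2u$ generates $H(v_0)$. By (10), $\langle u',v_0\rangle>\varepsilon|v_0|$. So $v_0$ is a positive multiple of $u'+tu$ with $|t|<1/\varepsilon$. Since $\langle\alpha,u-\varepsilon u'\rangle<0<\langle\alpha,u\rangle$, the point $(\theta,t)$ lies in $O_1\cap O_2$. Thus $t_1(\theta)>t>t_2(\theta)$.

By semicontinuity, $\int t_1>\int t_2$. So $\int t_1>0$ or $\int t_2<0$.

Suppose $\int t_1>0$. As $O_1$ is open and contains the lower edge, $t_1$ is an increasing limit of step functions whose graphs have closure in $O_1$. One of these has positive integral. Changing it to $-1/\varepsilon$ on a suitable initial interval gives such a step function $t(\theta)$ with integral zero. The curve
$$z(\theta)=\exp\Big(\int_0^\theta t\Big)\,u(\theta),\qquad 0\le\theta\le2\pi,$$
is then closed. Its one-sided tangents are positive multiples of $u'+tu$, so they lie in $P(\Phi_1(z))$. By compactness and openness, a sufficiently fine inscribed polygon with vertices at all corners contradicts lemma 8.

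If $\int t_2<0$, the same construction with $O_2$ and the upper edge gives a closed curve. Traversed backwards, it contradicts lemma 8 for $\Phi_2$. This proves (b).

(c) *A potential.* By (b), a nonzero linear functional vanishes on $\mathcal J$. Every linear functional on $2\times2$ matrices has the form $J\mapsto(SJ)_{12}-(SJ)_{21}$. So for some $S\ne0$, the field $S\psi$ has zero curl as a distribution. Hence $S\psi=\nabla g$ almost everywhere, with $g$ Lipschitz and positively homogeneous.

If $S=e\alpha^T$ had rank one, $g$ would depend only on $\langle e,z\rangle$. Then $\pm\alpha\in H(v)$ for $v\perp e$, contradicting lemma 7(ii). So $S$ is invertible, and we may assume $\psi=\nabla g$ almost everywhere.

In polar coordinates the Hessian of $g$ is $r^{-1}m(\theta)\,u'u'^T$, where $m$ is a distribution on the circle. By lemma 7(i), $m$ vanishes on no arc. For nonzero $\alpha\in H(v)$, the definition of $H(v)$ gives
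$$Q_{\alpha,v}\,m\ge0,\qquad\text{where } Q_{\alpha,v}(\theta)=\langle\alpha,u'\rangle\langle v,u'\rangle.$$
So no two of the functions $Q_{\alpha,v}$ have opposite signs at the same $\theta$.

Suppose some $\alpha\in H(v)$ were not parallel to $v$. Then $Q_{\alpha,v}$ changes sign where $u$ is parallel to $\alpha$ and where $u$ is parallel to $v$. Every other $Q_{\tilde\alpha,\tilde v}$ must vanish at these places. So every $\tilde v$ is parallel to $\alpha$ or to $v$, which is absurd.

Hence $\alpha$ is always a multiple of $v$, and the sign of this multiple is always the same. Either $\psi$ or $-\psi$ is the required force field. □

## 7. A converse of the dominance theorem

**THEOREM 11**

A location rule on $\mathbb R^n$, $n\ge2$, satisfies (A1)–(A7) for some threshold iff it is the Fermat–Weber rule of a strictly convex gauge $\gamma$. For $n=2$ the same holds with (A7) omitted. The gauge is unique up to a positive factor, and the least threshold in (A5) is $\sigma(\gamma)$.

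*Proof*

Lemma 2 gives one direction. For the other, lemmas 9 and 10 provide a force field with $v\in H(v)$ for all $v\ne0$. Let $\gamma$ be the support function of $K=\psi(0)$. It is a gauge because $0\in\operatorname{int}K$.

By (7), $\psi(v)\in K^v=\partial\gamma(v)$ for regular $v\ne0$. By (F1), $\psi(z)\subset\partial\gamma(z)$ for all $z$. So $\psi=\nabla\gamma$ wherever $\gamma$ is differentiable. Taking limits and convex hulls gives $\psi=\partial\gamma$. Now (F3) says that $f(\mu)$ is the minimiser of $FW_\mu$.

If the unit sphere of $\gamma$ contained a segment, a subgradient at its midpoint would be a subgradient throughout a sector. So $\gamma$ is strictly convex by lemma 7(i).

For any threshold $s$, (4) gives $-K\subset sK$, that is, $\sigma(\gamma)\le s$. By lemma 2, $\sigma(\gamma)$ is itself a threshold.

Finally let $\gamma'$ be another strictly convex gauge with the same rule. By theorem 3, $\partial\gamma'=M\partial\gamma$. For both fields, (7) and strict convexity show that $H(v)$ is the ray through $v$. Hence $(M^T)^{-1}$ preserves every ray. So $M=c\,\mathrm{Id}$ with $c>0$, and $\gamma'=c\gamma$. □

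For Witzgall's threshold, scale invariance and inertia are unnecessary in every dimension.

**THEOREM 12**

A location rule on $\mathbb R^n$, $n\ge2$, satisfies (A1)–(A4) and the majority property iff it is the Fermat–Weber rule of a strictly convex norm.

*Proof*

Lemma 4 gives (A6), and lemmas 6–10 hold with $s=1$ in place of (A7). The proof of theorem 11 then yields a strictly convex gauge of skewness 1. The converse is lemma 2. □

The *skewed norms* of [16] are the gauges $N-\langle p,\cdot\rangle$ with $N$ a norm. The smooth strictly convex ones can also be recognised from the chosen sites alone.

**COROLLARY 13**

A location rule is the Fermat–Weber rule of a smooth strictly convex skewed norm iff it satisfies (A1)–(A7) and, for all spread $\mu$, all $x$ and all $u,v\ne0$,
$$f(\mu+\delta_{x+u}+\delta_{x-u})=x\ \Longrightarrow\ f(\mu+\delta_{x+v}+\delta_{x-v})=x.$$

*Proof*

Let $\gamma$ be the gauge of theorem 11. Weights on a frame produce any force, so the condition says that $\partial\gamma(u)+\partial\gamma(-u)$ does not depend on $u\ne0$. This holds for smooth skewed norms.

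Conversely, this set is a single point for generic $u$. So the condition forces $\gamma$ to be smooth, with $\nabla\gamma(u)+\nabla\gamma(-u)=-2p$ for a fixed $p$. Taking the scalar product with $u$ gives $\gamma(u)-\gamma(-u)=-2\langle p,u\rangle$. Hence $\gamma+\langle p,\cdot\rangle$ is a norm; compare [16, theorem 3]. □

Two examples show that the objective function arises only from dominance and participation together.

**EXAMPLE 1**

*Participation cannot be dropped, and in the plane it must be required of groups.* We balance normalised directions, an idea familiar from spatial voting (compare Chung and Duggan [3]). Let $N$ be a smooth strictly convex norm that is not ellipsoidal. Put $\psi(z)=z/N(z)$ for $z\neq0$, and let $\psi(0)$ be the unit ball of $N$.

The field $\Psi_\mu$ points outwards on every sphere enclosing the destinations, so $\mu$ is balanced somewhere. Let $v\ne0$ and $\alpha=\nabla N(v)$. For $z\notin\mathbb Rv$, the point $\psi(z+tv)$ runs along a strictly convex planar arc from the minimum of $\langle\alpha,\cdot\rangle$ on the unit ball to its maximum. So $\langle\alpha,\psi(z+tv)\rangle$ increases strictly with $t$. For $z\in\mathbb Rv$ it is nondecreasing. Hence a spread demand is balanced at exactly one point. The resulting rule satisfies (A1)–(A3), (A6) and the majority property, and it satisfies (A7) by the argument of lemma 2.

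Suppose it were the Fermat–Weber rule of a gauge $\gamma$. Theorem 3 gives $\nabla\gamma(z)=Mz/N(z)$, and therefore
$$\gamma(z)=\frac{\langle Mz,z\rangle}{N(z)},\qquad\nabla\log\gamma(z)=\frac{Mz}{\langle Mz,z\rangle}.$$
A nonzero antisymmetric part of $M$ would give the last field nonzero circulation around some circle centred at 0. So $M$ is symmetric, and both $\gamma$ and $N$ are multiples of $\langle Mz,z\rangle^{1/2}$. This is a contradiction.

For $n=2$ the rule nevertheless satisfies (A4) for every single customer $\nu=w\delta_a$. Let $x\to_\nu y$, $v=y-x$ and $\alpha=\nabla N(v)$. The strict monotonicity above gives $\langle\alpha,y-a\rangle\le0$. Consider the strictly convex norm
$$\tilde N(z)=\max\{\det(z,k)\mid N(k)\le1\}.$$
On a line parallel to $v$ it is at least the constant $|\det(z,v)|/N(v)$, with equality exactly where $\langle\alpha,z\rangle=0$. Since $\langle\alpha,x-a\rangle<\langle\alpha,y-a\rangle\le0$, we get $\tilde N(y-a)<\tilde N(x-a)$. This excludes cycles.

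**EXAMPLE 2**

*Dominance cannot be dropped, even if all differentiable convex costs are allowed.* Let $\psi(z)=\kappa(z)z$ and $\psi(0)=0$, where $\kappa$ is nonconstant, positively homogeneous of degree 0, and smooth away from the origin. Take $\kappa$ so close to 1 that $\psi-\mathrm{Id}$ has Lipschitz constant at most $\frac12$. By the contraction principle every demand is balanced at exactly one point. The resulting rule satisfies (A1)–(A3) and (A6).

Let $x\to_\nu y$ through $\mu$, and let $\nu$ be balanced at $b$. The opposite nonzero vectors $\Psi_\mu(y)$ and $\Psi_\nu(y)$ make angles of at most $30^\circ$ with $y-x$ and $y-b$, respectively. Hence $\langle y-x,b-y\rangle>0$ and $|y-b|<|x-b|$. So (A4) holds as well.

Suppose the site were always the unique minimiser of $\sum w_a\,c(x-a)$, with $c$ convex and differentiable and $c(0)=0$. Then $\nabla c$ is a force field, so $\nabla c(z)=\kappa(z)Mz$. It follows that
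$$2c(z)=\kappa(z)\langle Mz,z\rangle>0,\qquad\nabla\log c(z)=\frac{2Mz}{\langle Mz,z\rangle}\qquad(z\ne0).$$
As in example 1, $c$ is then a multiple of $\langle Mz,z\rangle$. So $\kappa$ is constant, a contradiction.

For $n\ge3$ and $s>1$, we do not know whether (A1)–(A6) alone force the rule to be the Fermat–Weber rule of some gauge. Axiom (A7) entered the proof only through (8).

## References

[1] R.L. Brady and C.P. Chambers, A spatial analogue of May's theorem, Soc. Choice Welf. 47(2016)127–139.

[2] A. Cellina, Approximation of set valued functions and fixed point theorems, Ann. Mat. Pura Appl. 82(1969)17–24.

[3] H. Chung and J. Duggan, Directional equilibria, J. Theoret. Politics 30(2018)272–305.

[4] A. Comăneci and F. Plastria, Breakdown points of Fermat–Weber problems under gauge distances, arXiv:2306.13424.

[5] T. Dimitriadis, T. Fissler and J. Ziegel, Osband's principle for identification functions, Statist. Papers 65(2024)1125–1132.

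[6] R. Durier and C. Michelot, Geometrical properties of the Fermat–Weber problem, Europ. J. Oper. Res. 20(1985)332–343.

[7] D.P. Foster and R.V. Vohra, An axiomatic characterization of a class of locations in tree networks, Oper. Res. 46(1998)347–354.

[8] R. Frongillo and I.A. Kash, Vector-valued property elicitation, Proc. Mach. Learn. Res. 40(2015)710–727.

[9] R. Holzman, An axiomatic approach to location on networks, Math. Oper. Res. 15(1990)553–563.

[10] H.S. Houthakker, Revealed preference and the utility function, Economica 17(1950)159–174.

[11] T. Jahn, Y.S. Kupitz, H. Martini and C. Richter, Minsum location extended to gauges and to convex sets, J. Optim. Theory Appl. 166(2015)711–746.

[12] F.R. McMorris, H.M. Mulder and F.S. Roberts, The median procedure on median graphs, Discrete Appl. Math. 84(1998)165–181.

[13] H. Moulin, Condorcet's principle implies the no show paradox, J. Econom. Theory 45(1988)53–64.

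[14] K. Nehring and M. Pivato, The median rule in judgement aggregation, Econom. Theory 73(2022)1051–1100.

[15] K. Osband, Providing incentives for better cost forecasting, Ph.D. thesis, University of California, Berkeley (1985).

[16] F. Plastria, On destination optimality in asymmetric distance Fermat–Weber problems, Ann. Oper. Res. 40(1992)355–369.

[17] F. Plastria, Asymmetric distances, semidirected networks and majority in Fermat–Weber problems, Ann. Oper. Res. 167(2009)121–155.

[18] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, NJ, 1970).

[19] I. Steinwart, C. Pasin, R. Williamson and S. Zhang, Elicitation and identification of properties, Proc. Mach. Learn. Res. 35(2014)482–526.

[20] S. Weber, Distribution-invariant risk measures, information, and dynamic consistency, Math. Finance 16(2006)419–441.

[21] C. Witzgall, Optimal location of a central facility, mathematical models and concepts, Report 8388, National Bureau of Standards (1964).

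[22] H.P. Young, Social choice scoring functions, SIAM J. Appl. Math. 28(1975)824–838.
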